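# Convergence of the Natural Power Method from the Cayley–Hamilton Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsuzuki and Ohki showed that the natural power method with $r$ columns approaches the dominant $m$-dimensional invariant subspace of a general square matrix, where $m\ge r$ marks a gap in the moduli of the eigenvalues. This paper derives their theorem, at full strength, from the Cayley–Hamilton theorem and the triangle inequality. Partial products of the characteristic polynomial define two seminorms whose ratio shrinks at every step. One induction then gives well-definedness, invariance, and exponential convergence. The argument needs no canonical form, no closed-form solution, and no estimate of matrix powers. It also yields a tracking bound for slowly rotating systems.

## 1. Introduction

Power iterations are basic tools for subspace tracking, and they have recently been applied to model reduction and low-rank control. For $A\in\mathbb R^{n\times n}$, the *natural power method* (NPM) of Hua et al. (1999) is

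$$
U[k+1]=AU[k]\,\big(U[k]^\top A^\top AU[k]\big)^{-1/2},\qquad U[0]\in \mathrm{St}(r,n). \tag{1}
$$

Hua et al. (1999) proved convergence for positive semidefinite $A$. The main theorem of Tsuzuki and Ohki (2025a, Theorem 3) allows $A$ to be non-symmetric, singular, or defective, and allows the spectral gap to lie at any index $m\ge r$.

This paper gives a more elementary proof of that theorem. The proofs known to us for general matrices solve the recursion in block-diagonal coordinates and then invoke a separate theorem on the growth of matrix powers. We stay in the original coordinates and examine one multiplication by $A$.

Section 2 recalls the existing proofs and credits the ideas we borrow. Section 3 contains the new proof. Section 4 applies it to time-varying matrices, and Section 5 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\mathrm{dist}$ for the corresponding distance. Let $\mathrm{St}(r,n):=\{U\in\mathbb R^{n\times r}\mid U^\top U=I_r\}$ and $\operatorname{Im}U:=U\mathbb C^r$. The eigenvalues of $A$, counted with multiplicity, satisfy $|\lambda_1|\ge\dots\ge|\lambda_n|$. The columns of $\Psi$ form a basis of generalized eigenvectors in the same order.

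## 2. Previous Work

Throughout, we assume

$$
1\le r\le m<n,\qquad |\lambda_m|>|\lambda_{m+1}|. \tag{2}
$$

Then $\Psi^{-1}A\Psi=\text{blk-diag}(\Lambda_m,\Lambda_\perp)$, where $\Lambda_m$ has the eigenvalues $\lambda_1,\dots,\lambda_m$. Write $U=\Psi\begin{bmatrix}K\\K_\perp\end{bmatrix}$ with $K\in\mathbb C^{m\times r}$. Tsuzuki and Ohki (2025a) consider the initial set and the target set

$$
\begin{aligned}
\mathcal V&:=\{U\in\mathrm{St}(r,n)\mid \operatorname{rank}K=r\},\\
\mathcal U&:=\{U\in\mathcal V\mid K_\perp=0\},
\end{aligned}\tag{3}
$$

which they denote by $\mathcal V^{\rm(d)}_{m,r}$ and $\mathcal U^{\rm(d)}_{m,r}$.

The column spaces generated by (1) are those of subspace iteration, whose theory is classical (Parlett and Poole, 1973; Stewart, 1976; Watkins and Elsner, 1991). We quote the standard result for comparison only.

**Proposition 1** (see Golub and Van Loan, 2013, Theorem 7.3.1). *Let $m=r$ and $U[0]\in\mathcal V$. For every $\theta>|\lambda_{r+1}|/|\lambda_r|$, the distance between $\operatorname{Im}U[k]$ and the dominant $r$-dimensional invariant subspace is $O(\theta^k)$.*

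The shortest existing proof that we know has three steps.

1. Pass to block-diagonal coordinates.
2. Solve the recursion and eliminate the accumulated normalizing factors. The blocks of $U[k]$ then satisfy
$$K_\perp[k]=\Lambda_\perp^{k}\,K_\perp[0]\,K[0]^{-1}\Lambda_m^{-k}\,K[k].$$
3. Bound $\|\Lambda_\perp^k\|$ and $\|\Lambda_m^{-k}\|$ by the spectral radius formula, or by a computation in Jordan or Schur form.

With a left inverse of $K[0]$, this argument also covers $r<m$. The same pattern appears in Tsuzuki and Ohki (2025b, Theorem 12) for the Oja flow and in the entrywise analysis of Zhao (2026). It is short only because the analytic work is quoted in step 3. Indeed, the decay of the powers of a Schur stable matrix $B$ is itself the case $r=m=1$, $A=\text{blk-diag}(1,B)$ of the theorem. The proof in Tsuzuki and Ohki (2025a) likewise uses an explicit solution and a power bound, together with a separate rank lemma and a formula for $U[k]U[k]^\top$.

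For symmetric matrices there is an easier route: the tangent of the angle to the dominant subspace contracts at each step (see Hardt and Price, 2014, Lemma 2.3). This fails for general matrices. For $m=1$ and

$$
A=\begin{bmatrix}1&0&0\\0&0&10\\0&0&0\end{bmatrix},\qquad w=\begin{bmatrix}1\\0\\1\end{bmatrix}, \tag{4}
$$

the tangent equals $1$ at $w$ and $10$ at $Aw$.

We restore the one-step contraction by combining three known ideas:

- contraction of a ratio, as in the tangent argument and the invariant cones of hyperbolic dynamics (Katok and Hasselblatt, 1995, §6.2);
- the products of factors $A-\lambda_iI_n$ with which Putzer (1966) avoided the Jordan form;
- weighting by powers of a small parameter, as in the construction of adapted norms (Horn and Johnson, 2013, Lemma 5.6.10).

Our contribution is their combination in Lemma 2, which runs one chain of Putzer products from each side of the gap.

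## 3. Convergence Analysis for the NPM

### 3.1 Polynomial Description of the Two Sets

Split the characteristic polynomial into

$$
p(z):=\prod_{i\le m}(z-\lambda_i),\qquad q(z):=\prod_{i>m}(z-\lambda_i).
$$

By the Cayley–Hamilton theorem, $p(\Lambda_m)=0$ and $q(\Lambda_\perp)=0$. Hence

$$
q(A)U=\Psi\begin{bmatrix}q(\Lambda_m)K\\0\end{bmatrix},\qquad
p(A)U=\Psi\begin{bmatrix}0\\p(\Lambda_\perp)K_\perp\end{bmatrix}. \tag{5}
$$

The matrices $q(\Lambda_m)$ and $p(\Lambda_\perp)$ are non-singular by (2). Also, $K_\perp=0$ forces $\operatorname{rank}K=\operatorname{rank}U$. Therefore

$$
\begin{aligned}
\mathcal V&=\{U\in\mathrm{St}(r,n)\mid \operatorname{rank}\,q(A)U=r\},\\
\mathcal U&=\{U\in\mathrm{St}(r,n)\mid p(A)U=0\}.
\end{aligned}\tag{6}
$$

This only translates the definitions (3). The convergence proof makes no use of $\Psi$.

### 3.2 Convergence Analysis

Fix $\varepsilon>0$ so small that

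$$
a:=|\lambda_m|-\varepsilon\;>\;b:=|\lambda_{m+1}|+\varepsilon ,
$$

and put $\theta:=b/a$. Every $\theta\in(|\lambda_{m+1}|/|\lambda_m|,\,1)$ arises in this way.

**Lemma 2.** *There are seminorms $f$ and $g$ on $\mathbb C^n$, vanishing exactly on $\ker q(A)$ and $\ker p(A)$ respectively, such that for all $w$*

$$
f(Aw)\ge a\,f(w),\qquad g(Aw)\le b\,g(w). \tag{7}
$$

**Proof.** The matrices $F_i:=(A-\lambda_iI_n)/\varepsilon$ commute. Define

$$
M_i:=\begin{cases}F_{i+1}\cdots F_n,&0\le i\le m,\\ F_1\cdots F_{i-1},&m<i\le n+1,\end{cases}
$$

$$
f(w):=\max_{1\le i\le m}\|M_iw\|,\qquad g(w):=\max_{m<i\le n}\|M_iw\|.
$$

Each matrix in $f$ has the factor $M_m=q(A)/\varepsilon^{n-m}$, and each matrix in $g$ has the factor $M_{m+1}=p(A)/\varepsilon^m$. This gives the stated zero sets.

The Cayley–Hamilton theorem says that $M_0=M_{n+1}=0$. Since $A=\lambda_iI_n+\varepsilon F_i$, the triangle inequality gives

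$$
\begin{aligned}
\|M_iAw\|&=\|\lambda_iM_iw+\varepsilon M_{i-1}w\|\ge|\lambda_m|\,\|M_iw\|-\varepsilon f(w) &&(1\le i\le m),\\
\|M_iAw\|&=\|\lambda_iM_iw+\varepsilon M_{i+1}w\|\le|\lambda_{m+1}|\,\|M_iw\|+\varepsilon g(w) &&(m<i\le n).
\end{aligned}
$$

Taking the maximum over $i$ in each line proves (7). ∎

We can now prove the theorem of Tsuzuki and Ohki (2025a), including the fact that the iteration never breaks down.

**Theorem 3.** *Let $A\in\mathbb R^{n\times n}$ satisfy (2), and let $U[0]\in\mathcal V$. Then (1) defines $U[k]\in\mathcal V$ for all $k\ge0$, and $\mathrm{dist}(U[k],\mathcal U)\to0$. The set $\mathcal U$ is invariant under (1).*

The idea is that multiplication by $A$ shrinks $g/f$ by the factor $\theta$, while the normalization leaves the column space unchanged.

**Proof.** By (6), a matrix $U\in\mathrm{St}(r,n)$ lies in $\mathcal V$ exactly when $f>0$ on $\operatorname{Im}U\setminus\{0\}$. So $g/f$ has a finite maximum $c$ on the unit sphere of $\operatorname{Im}U[0]$. This is the case $k=0$ of the claim

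$$
U[k]\in\mathcal V,\qquad g\le c\,\theta^kf\quad\text{on }\operatorname{Im}U[k]. \tag{8}
$$

Assume (8), and let $0\ne w\in\operatorname{Im}U[k]$. By (7),

$$
f(Aw)\ge af(w)>0,\qquad g(Aw)\le bc\,\theta^kf(w)\le c\,\theta^{k+1}f(Aw).
$$

In particular $Aw\neq0$, so $AU[k]$ has rank $r$. Thus (1) defines $U[k+1]\in\mathrm{St}(r,n)$, and $\operatorname{Im}U[k+1]=A\operatorname{Im}U[k]$. The two displayed inequalities now give (8) for $k+1$.

Since $f$ is bounded on unit vectors and $\|p(A)w\|\le\varepsilon^mg(w)$, (8) yields

$$
\|p(A)U[k]\|=O(\theta^k). \tag{9}
$$

By (6), every limit point of $U[k]$ in the compact set $\mathrm{St}(r,n)$ belongs to $\mathcal U$. Hence $\mathrm{dist}(U[k],\mathcal U)\to0$. Finally, if $U[0]\in\mathcal U$, then $c=0$, and (8) gives $U[k]\in\mathcal U$ for all $k$. ∎

For the example (4), the ratio $g/f$ equals $10$ at $w$ and $10\varepsilon$ at $Aw$, where $\varepsilon<1/2$. It decreases even though the Euclidean angle grows.

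**Remark 4.** The distance to $\mathcal U$ is also $O(\theta^k)$. The gap does not separate conjugate eigenvalues, so $p(A)$ is real. Let $\sigma$ be its smallest non-zero singular value. We claim that every $U\in\mathrm{St}(r,n)$ satisfies

$$
\mathrm{dist}(U,\mathcal U)\le 2\,\|p(A)U\|/\sigma . \tag{10}
$$

Let $\Pi$ be the orthogonal projector onto $\ker p(A)$, and put $s:=\|(I_n-\Pi)U\|$. Then $s\le1$ and $s\le\|p(A)U\|/\sigma$. If $s=1$, (10) holds because $\mathrm{St}(r,n)$ has diameter $2$. If $s<1$, then $H:=(U^\top\Pi U)^{1/2}$ satisfies $H\ge H^2\ge(1-s^2)I_r$. The matrix $\bar U:=\Pi UH^{-1}$ lies in $\mathcal U$, and

$$
(U-\bar U)^\top(U-\bar U)=2(I_r-H)\le2s^2I_r .
$$

This proves (10), and (9) gives the rate.

## 4. Application to Time-Varying Systems

Tsuzuki and Ohki (2025a, §4.3) use the NPM in a controller for a slowly varying system and leave the analysis of its tracking behavior open. Since our proof treats one step at a time, it tolerates a different perturbation at every step. For related bounds in the symmetric case, see Hardt and Price (2014) and Chen and Ma (2026).

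**Proposition 5.** *Under the assumptions of Theorem 3, there are $\delta_0,C>0$ and $\rho\in(0,1)$, depending on $A$, $m$, and $U[0]$, with the following property. If real matrices $A[k]$ satisfy $\|A[k]-A\|\le\delta\le\delta_0$ for all $k$, then (1) with $A[k]$ in place of $A$ is well defined, and*

$$
\mathrm{dist}(U[k],\mathcal U)\le C(\rho^k+\delta).
$$

**Proof.** Multiply $g$ by a positive constant so that $g\le f$ on $\operatorname{Im}U[0]$. This preserves (7). By (5), $\ker p(A)\cap\ker q(A)=\{0\}$, so $\nu:=\max\{f,g\}$ is a norm. Choose $L>0$ such that $\nu(\Delta w)\le L\|\Delta\|\,\nu(w)$ for all matrices $\Delta$ and vectors $w$. Set

$$
h:=\frac{a+b}{2},\qquad \delta_0:=\frac{a-b}{2L},\qquad \rho:=\frac bh .
$$

Suppose $w\ne0$ and $g(w)\le tf(w)$ with $0\le t\le1$. Then $\nu(w)=f(w)$, and (7) gives

$$
f(A[k]w)\ge(a-L\delta)f(w)\ge hf(w)>0,\qquad g(A[k]w)\le(bt+L\delta)f(w).
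$$

Define $t_0:=1$ and $t_{k+1}:=(bt_k+L\delta)/h$. Since $b+L\delta\le h$, we have $t_k\le1$ for all $k$. The induction in Theorem 3 now shows that $U[k]$ is defined and that $g\le t_kf$ on $\operatorname{Im}U[k]$. As in (9), $\|p(A)U[k]\|$ is at most a constant times $t_k$. Finally, $t_k\le\rho^k+L\delta/(h-b)$, so (10) completes the proof. ∎

The system considered by Tsuzuki and Ohki has the form $A[k]=Q[k]^\top AQ[k]$ with orthogonal $Q[k]$. Suppose that $\|Q[k+1]-Q[k]\|\le\eta$ and $Q[0]U[0]\in\mathcal V$. The sequence $Q[k]U[k]$ obeys the NPM for the matrices $Q[k+1]Q[k]^\top A$, which lie within $\eta\|A\|$ of $A$. For sufficiently small $\eta$, Proposition 5 therefore places $U[k]$ within $O(\rho^k+\eta)$ of $Q[k]^\top\mathcal U$, which is the target set of the current matrix $A[k]$.

## 5. Conclusion

We proved the convergence theorem for the NPM by applying the triangle inequality to partial products of the characteristic polynomial. A single induction replaces the rank lemma, the explicit solution, and the bounds on matrix powers. It needs no separate treatment of singular matrices, defective matrices, or the case $r<m$. The same induction bounds the tracking error under slow rotation. Closed-loop stability of the associated low-rank controller is not addressed here.
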